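\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\IC}{\mathrm{IC}}

\begin{document}

\title{A finite-sample information criterion for bi-level Gaussian graphical modeling, with minimax risk bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bi-level graphical modeling, the Gaussian graphical models of $K$ subjects are shrunk towards a group-level model. The random covariance model of Zhang et al.\ (2019) uses a Kullback--Leibler penalty of weight $\lambda$ and, by analogy with linear random effects, counts an individual-level parameter as $1/(1+\lambda)$ of a degree of freedom. We prove a finite-sample form of this analogy for shrinkage towards the pooled sample covariance. Our criterion charges $\log(1+1/\lambda)$ for each individual-level parameter, counted on the union of the graphs in a group, and pays the usual logarithmic price per parameter only once per group. For independent Gaussian observations it bounds the Bhattacharyya loss of all fits simultaneously, up to a term common to all fits. This holds for every number $n\ge1$ of observations per subject, with no eigenvalue, incoherence or decomposability condition. Minimizing the criterion, a combinatorial search when the graph is unknown, gives an average risk of at most
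$$
\frac{2m}{n}\log\Big(1+\frac{nh}{m}\Big)+\frac{61\,m\log(nK\kappa)}{nK}.
$$
Here $m=p+q$ counts the $p$ nodes and $q$ edges of the union graph, $h$ is the mean Kullback--Leibler divergence between subjects, and $\kappa$ is the mean trace of covariance plus precision. The estimator does not use $q$, $h$ or $\kappa$, and it adapts to subgroups and outlying subjects. For a range of sparsity levels, with enough subjects and with $nK\kappa$ polynomial in $p$, we prove a matching lower bound over random populations when $h\le q/n$ or $n$ is below a small multiple of $\sqrt q$.

\medskip
keywords: bi-level graphical model; random covariance model; degrees of freedom; oracle inequality; minimax risk
\end{abstract}

\section{Introduction}

A Gaussian graphical model represents the conditional dependence among $p$ variables by the nonzero entries of their precision matrix. It is usually estimated by penalized likelihood (Yuan and Lin, 2007; Rothman et al., 2008). In neuroimaging and genomics, one often needs a model for each of $K$ subjects and has only a small number $n$ of observations from each. Joint methods therefore let similar subjects share information (Guo et al., 2011; Danaher et al., 2014).

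Zhang et al.\ (2019) formulated this as a bi-level problem. Their random covariance model penalizes the Kullback--Leibler (KL) divergence between each subject and a group-level model with a weight $\lambda$. Following the count of Hodges and Sargent (2001) for linear random effects, they assign it
\begin{equation}
df=\sum_{k=1}^K\frac{df_k}{1+\lambda}+\frac{\lambda\,df_0}{1+\lambda}\label{eq:df}
\end{equation}
degrees of freedom, where $df_k$ and $df_0$ count the nonzero off-diagonal entries at the two levels. The formula rests on the analogy alone. Their consistency theorem assumes bounded eigenvalues, lets $\lambda$ tend to zero, and gives the squared error $(p+q)\log p/n$, where $q$ is the number of edges in the union of the graphs. This is the rate for a subject analyzed alone. It leaves open how much a subject gains from the group, and whether a discount like (\ref{eq:df}) is justified when $n$ is too small for the likelihood to be nearly quadratic.

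Later work has established gains from sharing under regularity conditions. Li, Cai and Li (2023) transfer information between sparse, well-conditioned precision matrices. Duan and Wang (2023) adapt to the similarity of general tasks, assuming locally strongly convex risks and more observations than parameters in each task. Zhang, Zheng and Honorio (2021) recover the union graph from few observations per subject under an incoherence condition, and Yue, Lila and Shojaie (2024) study inference for population-level edges. Less is available without such conditions. Zhuang and Lederer (2018) obtain a slow rate for the graphical lasso, the extended BIC of Foygel and Drton (2010) is analyzed for decomposable graphs, and Le Priol et al.\ (2022) describe the difficulty of small-sample bounds even for shrinkage towards a fixed center.

In this paper we answer both questions for shrinkage towards the pooled sample covariance, under Bhattacharyya loss and for independent Gaussian observations. The contributions are as follows. (1) We give an information criterion that is an upper confidence bound for the loss of every fit, however computed, up to a term common to all fits. It charges $\log(1+1/\lambda)$ per individual-level parameter on the union graph, whatever the sample size, dimension or condition number. (2) Its minimizer satisfies an oracle inequality that adapts to the graph, the heterogeneity and any division of the subjects into groups. (3) The resulting rate is minimax in the regimes specified in Theorem 3. These include short scans, $n\lesssim\sqrt q$, for which the risk grows logarithmically with the heterogeneity instead of leveling off at $q/n$ as it does in a linear model. (4) For a given model and a fixed $\lambda$, a similar risk bound holds in exponential families with bounded statistics and bounded parameters.

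Our first theorem has the form of the bound of Barron and Cover (1991) for two-part codes. That approach was developed by T.~Zhang (2006) and Barron et al.\ (2008), and applied to the graphical lasso by Chatterjee and Barron (2014). Discretizing a bi-level model directly costs a logarithmic factor for each of its $K(p+q)$ parameters. Our argument discretizes only the pooled covariance, and treats the fit of a randomly chosen subject as a source to be compressed.

Section \ref{sec:method} defines the criterion and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:diss} discusses their limits. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{The model and the loss}

Subject $k=1,\dots,K$ provides a data set $Y_k$ of $n\ge1$ observations from $N_p(0,\Sigma_k)$, where $p\ge2$ and $\Sigma_k$ is any positive definite matrix. All observations are independent. Let $S_k=Y_k^TY_k/n$. For positive definite $A$ and $C$, the KL and Bhattacharyya divergences between the corresponding centered Gaussian densities $f_A$ and $f_C$ are
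\begin{align*}
D(A\|C)&=\tfrac12\{\tr(AC^{-1})-\log\det(AC^{-1})-p\},\\
\B(A,C)&=-\log\int\sqrt{f_Af_C}=\tfrac12\log\det\frac{A+C}{2}-\tfrac14\log\det(AC).
\end{align*}
We use $\B$ as the loss. It is unbounded and is unchanged when both matrices are inverted. The heterogeneity and the scale of the population are measured by
\begin{equation}
h=\frac1{K^2}\sum_{k,l}D(\Sigma_l\|\Sigma_k),\qquad
\kappa=\frac1K\sum_k\tr(\Sigma_k+\Sigma_k^{-1}).\label{eq:hk}
\end{equation}

\subsection{The information criterion}

A \emph{fit} consists of a partition of the subjects into groups and, for each group $g$ with $K_g$ members and pooled covariance $\bar S_g=\sum_{k\in g}S_k/K_g$, the following items:
\begin{enumerate}
\item a graph $G_g$, with $m_g$ denoting $p$ plus its number of edges;
\item a weight $\lambda_g\in(0,\infty]$ and an integer $L_g$ such that
\begin{equation}
e^{L_g}\ge\max\{p,\ K,\ \tr\,\bar S_g,\ 1+1/\lambda_g\};\label{eq:adm}
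\end{equation}
\item positive definite matrices $\Omega_k$, $k\in g$, whose off-diagonal entries vanish outside $G_g$.
\end{enumerate}
The usual bi-level model has one group. For $k\in g$ put
$$
M_k=\frac{S_k+\lambda_g\bar S_g}{1+\lambda_g}+e^{-L_g}I_p,
$$
reading the fraction as $\bar S_g$ if $\lambda_g=\infty$. The criterion is
\begin{align}
\IC={}&\frac n2\sum_{k=1}^K\{\tr(M_k\Omega_k)-\log\det\Omega_k\}\nonumber\\
&+\sum_g\Big\{K_gm_g\log\Big(1+\frac1{\lambda_g}\Big)+20\,m_gL_g+2K_g\log\frac K{K_g}\Big\}.\label{eq:ic}
\end{align}
The first line is the objective of the individual-level update in Zhang et al.\ (2019), with the pooled covariance as center, a small ridge, and no $L_1$ term. The three penalties pay for the individual level, the group level and the group labels. Since
$$
\frac1{1+\lambda}\le\log\Big(1+\frac1\lambda\Big)\le\frac1\lambda,
$$
the discount in the first penalty is within a factor of two of that in (\ref{eq:df}) when $\lambda\ge1$. Unlike in a BIC, it is not multiplied by the logarithm of a sample size.

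\subsection{Computation and tuning parameter selection}

Call a partition together with its graphs a \emph{structure}, and fix a collection $\mathcal M$ of structures. Our estimator is $\widehat\Sigma_k=\widehat\Omega_k^{-1}$, taken from a measurably chosen fit whose criterion is within $1$ of the infimum over fits with structure in $\mathcal M$. Theorem 1 shows that this infimum is finite almost surely.

Given the structure and the $(\lambda_g,L_g)$, minimization separates into $K$ convex problems, each an ordinary graphical model fit to the positive definite matrix $M_k$. With one group and a known graph, only two scalars remain to be chosen. A search over all structures is combinatorial. The criterion can also be evaluated on the output of any other method, taking $G_g$ to be the union of the estimated graphs, and used to choose that method's tuning parameters.

\section{Finite-sample properties}\label{sec:theory}

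Let $\ell^*=\frac n2\sum_k\{\tr(S_k\Sigma_k^{-1})+\log\det\Sigma_k\}$. Up to a constant, this is the negative log-likelihood of the true model. It does not depend on the fit.

\vspace{.15in}
Theorem 1: {\it For all $n,K\ge1$, $p\ge2$ and positive definite $\Sigma_1,\dots,\Sigma_K$, the variable
$$
Z=\sup_{\text{fits}}\Big\{n\sum_{k=1}^K\B(\Sigma_k,\Omega_k^{-1})-\IC+\ell^*\Big\}
$$
satisfies $Ee^{Z/2}\le1$. In particular, with probability at least $1-\delta$, every fit satisfies
$$
n\sum_{k=1}^K\B(\Sigma_k,\Omega_k^{-1})\le\IC-\ell^*+2\log(1/\delta).
$$}

Given a structure and $k\in g$, let $\Gamma_k$ be the best approximation to $\Sigma_k$ in the model $G_g$. It is the unique positive definite matrix that agrees with $\Sigma_k$ on the diagonal and the edges, and whose inverse vanishes elsewhere (Dempster, 1972). Define $h_g$ and $\kappa_g$ as in (\ref{eq:hk}) from the $K_g$ matrices $\Gamma_k$, $k\in g$.

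\vspace{.15in}
Theorem 2: {\it In the setting of Theorem 1, for every structure in $\mathcal M$,
\begin{align*}
E\frac1K\sum_k\B(\Sigma_k,\widehat\Sigma_k)\le{}&\frac1K\sum_kD(\Sigma_k\|\Gamma_k)
+\frac2n\sum_g\frac{K_g}K\Big\{m_g\log\Big(1+\frac{nh_g}{m_g}\Big)+\log\frac K{K_g}\Big\}\\
&+\frac{61}{nK}\sum_gm_g\log(nK\kappa_g).
\end{align*}
In particular, if the union of the true graph supports has $q$ edges, $m=p+q$, and $\mathcal M$ contains the one-group structure with this graph, then
\begin{equation}
E\frac1K\sum_k\B(\Sigma_k,\widehat\Sigma_k)\le\frac{2m}n\log\Big(1+\frac{nh}m\Big)+\frac{61\,m\log(nK\kappa)}{nK}.\label{eq:rate}
\end{equation}}

The first term in (\ref{eq:rate}) is at most $2h$, even when $n=1$. The cost of finding the graph, and the dependence on $\kappa$, are divided by $K$. The weight used in the proof is $\lambda=m/(nh)$, the ratio of sampling variance to between-subject variance that a linear random effects model would prescribe.

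Theorem 2 also covers outlying subjects, a problem raised by Zhang et al.\ (2019). Suppose that $K_0$ subjects follow unrelated Gaussian models with at most $q$ edges each and with $\tr(\Sigma_k+\Sigma_k^{-1})\le\kappa'$. If $\mathcal M$ allows singleton groups, these subjects add $O\{K_0m\log(nK\kappa')/(nK)\}$ to the bound, and $h$ is computed without them.

The bounds imply Frobenius bounds under the eigenvalue condition of that paper. If the eigenvalues of $\Sigma_k^{-1}$ lie in a known interval $[\tau_1,\tau_2]$, and $\widetilde\Omega_k$ is $\widehat\Omega_k$ with its eigenvalues clipped to that interval, then
\begin{equation}
\|\widetilde\Omega_k-\Sigma_k^{-1}\|_F^2\le c_0\tau_2^2\,\B(\Sigma_k,\widehat\Sigma_k)\label{eq:frob}
\end{equation}
for a universal constant $c_0$.

For the lower bound we let the covariances be random. Consider all laws of $(\Sigma_1,\dots,\Sigma_K)$ under which the union graph has at most $q$ edges almost surely, $Eh\le\bar h$ and $E\kappa\le\bar\kappa$. Let $\mathcal R$ be the minimax value of $EK^{-1}\sum_k\B(\Sigma_k,\widehat\Sigma_k)$ over these laws, with the infimum taken over all estimators.

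\vspace{.15in}
Theorem 3: {\it Suppose that $p\ge1024$, $p\le q\le\min(np,p^{3/2})$, $nK\ge(q/p)^2\log p$ and $\bar\kappa\ge3p+\bar h$. There is a universal constant $c>0$ such that
\begin{itemize}
\item[(a)] $\displaystyle\mathcal R\ge c\Big\{\min\Big(\bar h,\frac qn\Big)+\frac{q\log p}{nK}\Big\}$;
\item[(b)] if $q\ge2^{17}n^2$, then $\displaystyle\mathcal R\ge c\Big\{\frac qn\log\Big(1+\frac{n\bar h}q\Big)+\frac{q\log p}{nK}\Big\}$.
\end{itemize}
Consequently, if also $nK\bar\kappa\le p^\gamma$, and either $\bar h\le q/n$ or $q\ge2^{17}n^2$, then
$$
\mathcal R\asymp\frac qn\log\Big(1+\frac{n\bar h}q\Big)+\frac{q\log p}{nK},
$$
with constants depending only on $\gamma$. The estimator of Section \ref{sec:method}, with $\mathcal M$ containing all one-group structures, attains this rate.}

\vspace{.15in}
Part (b) shows where the analogy with linear models ends. As $\lambda\to0$, formula (\ref{eq:df}) assigns one degree of freedom to each parameter, whereas $\log(1+1/\lambda)$ diverges. Theorem 1 would be false with any bounded function of $\lambda$ in place of this logarithm. The proof of Theorem 2 would then give a risk $O(q/n)$ as $K\to\infty$ for every $\bar h$, contradicting (b).

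The compression argument is not specific to Gaussian data. Let $f_\theta(y)=\exp\{\langle\theta,T(y)\rangle-\psi(\theta)\}$ be densities with respect to a finite measure, with $T(y)\in[0,1]^m$. Ising and other discrete graphical models on a given graph have this form. Suppose that the subjects are independent, that subject $k$ provides $n$ independent observations from $f_{\theta_k}$, and that $T_k$ is their average statistic. Put $\bar T=\sum_kT_k/K$ and $h=K^{-2}\sum_{k,l}\KL(f_{\theta_l}\|f_{\theta_k})$.

\vspace{.15in}
Theorem 4: {\it Suppose that $\|\theta_k\|_1\le b$ for all $k$. Fix $\lambda>0$, and let $\hat\theta_k$ maximize $\langle\theta,(T_k+\lambda\bar T)/(1+\lambda)\rangle-\psi(\theta)$ over $\|\theta\|_1\le b$. Then
$$
E\frac1K\sum_k\KL(f_{\hat\theta_k}\|f_{\theta_k})\le\frac{\lambda h}{1+\lambda}+\frac m{2n}\log\Big(1+\frac1\lambda\Big)+\frac{1+m\log(1+nKb)}{nK}.
$$}

\section{Discussion}\label{sec:diss}

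We have shown that the random effects discount for individual-level parameters has a rigorous counterpart at every sample size. The pooled covariance is the mean sample covariance of a randomly chosen subject. Once it is encoded, that subject's fit can be compressed at no more than the Gaussian rate, whatever its distribution. This replaces the quadratic approximation of the likelihood.

The results have several limits. We do not give a polynomial-time algorithm attaining (\ref{eq:rate}) for an unknown graph. Theorem 1 applies to the fits of Zhang et al.\ (2019), but it does not show that their group-level update, or their BIC, attains this rate. We bound estimation loss and do not prove exact edge recovery. Parameters are counted on one graph per group, so strong edges found in only a few subjects either enlarge that graph or enter as approximation error. When $n\gg\sqrt q$ and $\bar h\gg q/n$, our upper and lower bounds differ by a logarithmic factor. The constants are not optimized, and we have not examined the criterion numerically.

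\section*{Appendix}

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, and begin with three lemmas.

For $X=\Theta$, Lemma 1 is the classical fact that a Gaussian source is the hardest to compress under squared error. We need it for a bilinear form with no definite sign. The splitting step is the stability calculation of deterministic annealing (Rose, 1994). Related Gaussian bounds for couplings were proved by Bai, Wu and \"Ozg\"ur (2020) and Zou et al.\ (2026).

\vspace{.15in}
Lemma 1. {\it Let $\Theta$ and $X$ be random vectors in $\mathbb R^m$, with $\Theta$ taking finitely many values and $X$ integrable. There is a finite-valued $V$, generated from $\Theta$ by independent randomization, such that for all $v\ge0$,
$$
E\langle\Theta,X-E(X\mid V)\rangle+I(\Theta;V)\le e^{-v}E\langle\Theta,X-EX\rangle+\frac{mv}2.
$$}

{\it Proof.} Let $\mu$ be the law of $\Theta$ and $x(\theta)=E(X\mid\Theta=\theta)$. For a law $\nu$ on the support of $\mu$, put $c(\nu)=E_\nu\langle\Theta,x(\Theta)-E_\nu x(\Theta)\rangle$. A choice of $V$ amounts to a finite decomposition $\mu=\sum_i\pi_i\nu_i$ into posterior laws. The two terms on the left are then $\sum_i\pi_ic(\nu_i)$ and $H(\mu)-\sum_i\pi_iH(\nu_i)$. For $\beta>0$ let
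$$
F(\beta)=\min\Big\{\beta\sum_i\pi_ic(\nu_i)+H(\mu)-\sum_i\pi_iH(\nu_i)\Big\}.
$$
The minimum is attained, by Carath\'eodory's theorem and continuity.

Let $\nu$ be a component of positive weight in a minimizer, and let $E_\nu f=0$. Split $\nu$ equally into $(1+\epsilon f)\nu$ and $(1-\epsilon f)\nu$. This lowers the average of $c$ by $\epsilon^2\mathcal Q(f)$, where
$$
\mathcal Q(f)=\langle E_\nu f\Theta,\ E_\nu fx(\Theta)\rangle,
$$
and lowers the average entropy by $\epsilon^2E_\nu f^2/2+O(\epsilon^4)$. Minimality gives $\mathcal Q(f)\le E_\nu f^2/(2\beta)$. On the mean-zero functions in $L^2(\nu)$, the quadratic form $\mathcal Q$ has trace $c(\nu)$ by Parseval's identity. It vanishes on the subspace $\{E_\nu f\Theta=0\}$, of codimension at most $m$, so it has at most $m$ positive eigenvalues. Hence $c(\nu)\le m/(2\beta)$.

Using the minimizer at $\beta$ as a candidate at $\beta'>\beta$ gives $F(\beta')\le F(\beta)+(\beta'-\beta)m/(2\beta)$. Summing over fine subdivisions of $[e^{-v},1]$ yields $F(1)\le F(e^{-v})+mv/2$. The trivial decomposition gives $F(e^{-v})\le e^{-v}c(\mu)$. \hfill$\square$

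\vspace{.15in}
Lemma 2. {\it For positive definite $\Sigma,\Gamma,A,C$,
$$
\B(\Sigma,\Gamma)\le D(A\|\Sigma)+D(A\|C)+D(C\|\Gamma).
$$}

{\it Proof.} With $N^{-1}=(\Sigma^{-1}+C^{-1})/2$, direct calculation gives
$$
D(A\|\Sigma)+D(A\|C)=2\B(\Sigma,C)+2D(A\|N)\ge2\B(\Sigma,C).
$$
A special case is $D(C\|\Gamma)\ge2\B(C,\Gamma)$. Sra (2016) proved that $\sqrt\B$ is a metric on positive definite matrices. Thus $\B(\Sigma,\Gamma)\le2\B(\Sigma,C)+2\B(C,\Gamma)$. \hfill$\square$

\vspace{.15in}
The last lemma is a Fano-type inequality in the style of T.~Zhang (2006).

\vspace{.15in}
Lemma 3. {\it Let $\Sigma$ be random, $\Sigma'$ an independent copy, and $\widehat\Sigma$ any estimator from data $Y$. For every positive integer $j$,
$$
E\B(\Sigma,\widehat\Sigma)\ge\frac{U_j-I(\Sigma;Y)}{2j},\qquad U_j=-\tfrac12\log Ee^{-2j\B(\Sigma,\Sigma')}.
$$}

{\it Proof.} Let $\phi_\Sigma$ be the $2j$-fold tensor power of $\sqrt{f_\Sigma}$, a unit vector in $L^2$. For fixed $\Gamma$,
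$$
Ee^{-2j\B(\Sigma,\Gamma)}=\langle E\phi_\Sigma,\phi_\Gamma\rangle\le\|E\phi_\Sigma\|=e^{-U_j}.
$$
Now apply the inequality $E_QF\le\KL(Q\|P)+\log E_Pe^F$ to $F=-2j\B(\Sigma,\widehat\Sigma)$, with $Q$ the joint law of $(\Sigma,\widehat\Sigma)$ and $P$ the product of its marginals. \hfill$\square$

\vspace{.15in}
{\it Proof of Theorem 1.} Let $P_k$ be the law of $Y_k$ and $P=\prod_kP_k$. Write $v_g=\log(1+1/\lambda_g)$, so that $0\le v_g\le L_g$ and
$$
M_k=(1-e^{-v_g})S_k+e^{-v_g}\bar S_g+e^{-L_g}I_p.
$$

\emph{Step 1: reduction to finitely many fits.} For fixed matrices, the contribution of group $g$ to the first line of (\ref{eq:ic}) is affine in $e^{-v_g}$. If it is nonincreasing in $v_g$, round $v_g$ up to a multiple of $1/(K_gm_g)$. Otherwise replace $v_g$ by zero. In both cases (\ref{eq:adm}) is preserved and $\IC$ increases by at most $1$. Since $m_gL_g\ge2$, it suffices to prove the theorem for these grid values, with $20$ replaced by $19$.

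By continuity we may also take the matrices $\Omega_k$ to be rational. Enumerate the resulting countable family, and give a member the value $-\infty$ when (\ref{eq:adm}) fails. Let $Z_N$ be the maximum over the first $N$ members. By monotone convergence it suffices to show that $Ee^{Z_N/2}\le1$. On $\{Z_N>-\infty\}$ both the data and $Z_N$ are bounded, and we may assume that this event has positive probability. Let $Q$ have density proportional to $e^{Z_N/2}$ with respect to $P$. Since $\log Ee^{Z_N/2}=E_QZ_N/2-\KL(Q\|P)$, we must prove
\begin{equation}
E_QZ_N\le2\KL(Q\|P).\label{eq:goal}
\end{equation}
From now on the data have law $Q$, and the fit is the first one attaining $Z_N$.

\emph{Step 2: encoding the group level.} Let $W$ record the partition and, for each group, $G_g$, $L_g$, $v_g$ and the $m_g$ integers $\lfloor e^{2L_g}(\bar S_g)_{ab}\rfloor$, where $(a,b)$ runs over the diagonal and the edges. Then $W$ is a finite-valued function of the data.

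Assign to each possible value of $W$ the product over groups of the weights
$$
\frac1{2K}\Big(\frac{K_g}K\Big)^{K_g}\cdot2^{-L_g}\cdot p^{-2(m_g-p+1)}\cdot\frac1{K_gm_gL_g+1}\cdot(2e^{3L_g}+2)^{-m_g}.
$$
These weights sum to at most one. The last four factors sum to at most one over the integers, $v_g$, the graph and $L_g$, in that order; here we use $|(\bar S_g)_{ab}|\le e^{L_g}$. For $r$ groups of given sizes, the products $\prod_g(K_g/K)^{K_g}$ sum to at most one over the assignments of subjects. There are at most $K^r$ lists of sizes, and $\sum_{r\ge1}2^{-r}=1$.

By (\ref{eq:adm}) and $2\le m_g\le p^2$, the negative logarithm of a group's weight is at most
$$
K_g\log(K/K_g)+1.7L_g+0.7L_g+2m_gL_g+4L_g+4m_gL_g\le K_g\log(K/K_g)+9.2\,m_gL_g.
$$
Entropy is at most the expected negative logarithm of such weights, so
\begin{equation}
2H(W)\le E_Q\sum_g\{2K_g\log(K/K_g)+19\,m_gL_g\}.\label{eq:HW}
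\end{equation}

\emph{Step 3: compressing a random subject.} Condition on $W=w$ in this step and the next. Fix a group $g$ and drop its subscript from $m,v,L$. Let $J$ be uniform on $g$ and independent of the data. Let $\Theta\in\mathbb R^m$ list the free entries of $\Omega_J$; it takes finitely many values. Let $X$ list the corresponding entries of $-nS_J/4$, with the off-diagonal ones doubled, so that $\langle\Theta,X\rangle=-\frac n4\tr(\Omega_JS_J)$. Take $V$ from Lemma 1 and put
$$
C_0=ES_J=E\bar S_g,\qquad C=E(S_J\mid V),\qquad A=E(S_J\mid J,V).
$$
These matrices are positive definite, because the conditional laws of the data have densities. Multiplying the inequality of Lemma 1 by two gives
$$
\frac n2E\,\tr(\Omega_JC)+2I(\Theta;V)\le\frac n2E\,\tr\big[\Omega_J\{(1-e^{-v})S_J+e^{-v}C_0\}\big]+mv.
$$
On the diagonal and the edges, the entries of $C_0$ and $\bar S_g$ differ by at most $e^{-2L}$. Positive definiteness gives $\sum_{a,b}|(\Omega_J)_{ab}|\le p\,\tr\,\Omega_J$. Hence $\tr\{\Omega_J(C_0-\bar S_g)\}\le e^{-L}\tr\,\Omega_J$, and
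\begin{equation}
\frac n2E\,\tr(\Omega_JC)+2I(\Theta;V)\le\frac n2E\,\tr(\Omega_JM_J)+mv.\label{eq:comp}
\end{equation}

\emph{Step 4: bounding the loss.} We have $E\,\tr(AC^{-1})=p$ and $E\,\tr(A\Sigma_J^{-1})=E\,\tr(S_J\Sigma_J^{-1})$. Expanding the divergences therefore gives
\begin{align*}
&E\{D(A\|C)+D(C\|\Omega_J^{-1})-D(A\|\Sigma_J)\}\\
&\qquad=\tfrac12E\{\tr(\Omega_JC)-\log\det\Omega_J-\tr(S_J\Sigma_J^{-1})-\log\det\Sigma_J\}.
\end{align*}
By Lemma 2, $E\B(\Sigma_J,\Omega_J^{-1})$ is at most this quantity plus $2ED(A\|\Sigma_J)$.

If a law $R$ of $Y_k$ gives $S_k$ the mean $A$, then $\KL(R\|P_k)=\KL(R\|f_A^{\otimes n})+nD(A\|\Sigma_k)$. Apply this to the law of $Y_J$ given $(J,V)$. Writing $Q_{k|w}$ for the law of $Y_k$ given $W=w$, the chain rule yields
$$
nED(A\|\Sigma_J)\le\frac1{K_g}\sum_{k\in g}\KL(Q_{k|w}\|P_k)+I(Y_J;V\mid J).
$$
By data processing, $I(Y_J;V\mid J)\le I(\Theta;V)$. Combining these bounds with (\ref{eq:comp}) and multiplying by $K_g$, we obtain
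\begin{align}
nE\sum_{k\in g}\B(\Sigma_k,\Omega_k^{-1})\le{}&\frac n2E\sum_{k\in g}\{\tr(M_k\Omega_k)-\log\det\Omega_k-\tr(S_k\Sigma_k^{-1})-\log\det\Sigma_k\}\nonumber\\
&+K_gmv+2\sum_{k\in g}\KL(Q_{k|w}\|P_k).\label{eq:group}
\end{align}

\emph{Step 5: summation.} Since $P$ is a product measure, $\sum_k\KL(Q_{k|w}\|P_k)\le\KL\{Q(\cdot\mid w)\|P\}$. The average of the right side over $w$ is $\KL(Q\|P)+H(W)$. Summing (\ref{eq:group}) over the groups, averaging over $w$ and using (\ref{eq:HW}) proves (\ref{eq:goal}). The probability statement follows from Markov's inequality. \hfill$\square$

\vspace{.15in}
{\it Proof of Theorem 2.} Consider the fit with the given structure and
$$
\Omega_k=\Gamma_k^{-1},\qquad\lambda_g=\frac{m_g}{nh_g},\qquad L_g=\lceil\log(nK\kappa_g^2+\tr\,\bar S_g)\rceil,
$$
and call its criterion $\IC_0$. The log-determinants cancel in the definition of $h_g$, so
$$
2h_g=K_g^{-2}\sum_{k,l\in g}\tr(\Gamma_l\Gamma_k^{-1})-p\le\kappa_g^2/4.
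$$
Also $\kappa_g\ge2p\ge4$, so (\ref{eq:adm}) holds. Theorem 1 and Jensen's inequality give $EZ\le0$. Therefore
$$
nE\sum_k\B(\Sigma_k,\widehat\Sigma_k)\le E(\IC_0-\ell^*)+1.
$$
For $k,l\in g$ we have $E\,\tr(S_l\Gamma_k^{-1})=\tr(\Gamma_l\Gamma_k^{-1})$. The contribution of group $g$ to $E(\IC_0-\ell^*)$ is thus at most
$$
n\sum_{k\in g}D(\Sigma_k\|\Gamma_k)+\frac{\lambda_g}{1+\lambda_g}nK_gh_g+\frac18+K_gm_g\log\Big(1+\frac{nh_g}{m_g}\Big)+20\,m_gEL_g+2K_g\log\frac K{K_g},
$$
where $1/8$ bounds the ridge term $ne^{-L_g}K_g\kappa_g/2$. Since $x/(1+x)\le\log(1+x)$, the second term is at most the fourth. By Jensen's inequality,
$$
EL_g\le1+\log(nK\kappa_g^2+\kappa_g)\le3\log(nK\kappa_g).
$$
Finally $9/8\le m_g\log(nK\kappa_g)$. Sum over the groups and divide by $nK$. \hfill$\square$

\vspace{.15in}
{\it Proof of (\ref{eq:frob}).} Drop the index $k$, and let $r_i$ be the eigenvalues of $\Sigma^{1/2}\widehat\Omega\Sigma^{1/2}$. Then
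$$
\B=\tfrac12\sum_i\log\frac{1+r_i}{2\sqrt{r_i}}\ge c\sum_i\min\{(r_i-1)^2,1\}
$$
for a universal $c>0$. Hence $\widehat\Omega=\Sigma^{-1}+\Delta_1+\Delta_2$ with symmetric matrices satisfying $\|\Delta_1\|_F^2\le\tau_2^2\B/c$ and $\mathrm{rank}\,\Delta_2\le\B/c$. Clipping is the Frobenius projection onto a convex set, so removing $\Delta_1$ changes the clipped matrix by at most $\|\Delta_1\|_F$. By interlacing, at most $\mathrm{rank}\,\Delta_2$ eigenvalues of $\Sigma^{-1}+\Delta_2$ lie outside $[\tau_1,\tau_2]$. Its clipped version therefore differs from $\Sigma^{-1}$ by a matrix of rank at most $2\B/c$ and operator norm at most $\tau_2$. \hfill$\square$

\vspace{.15in}
{\it Proof of Theorem 3.} The upper bound follows from (\ref{eq:rate}), Jensen's inequality and $m\le2q$. For the lower bounds it suffices to obtain each term separately.

\emph{The individual-level term.} Let $d$ be an integer with $d\ge q/p$ and $2d^2\le q$, and let $a^2\le\bar h/q$. Form $N=\lfloor q/(2d^2)\rfloor\ge q/(4d^2)$ disjoint blocks of $2d$ variables. These use at most $q/d\le p$ variables, and the others are independent standard normal. In each block the observation is $(x,Ax+z)$, where $x$ and $z$ are independent $N_d(0,I_d)$ vectors. The $d\times d$ matrix $A$ has independent $N(0,a^2)$ entries, and is drawn independently for each block and each subject.

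A block has at most $2d^2$ edges, in positions common to all subjects. The KL divergence between blocks with matrices $A$ and $A'$ is $\|A-A'\|_F^2/2$, so $Eh\le Nd^2a^2\le\bar h$. Also $E\kappa=2p+2Nd^2a^2\le\bar\kappa$. This law therefore belongs to the class.

The other subjects carry no information on $\Sigma_k$. Each coordinate of $Ax+z$ has variance $1+da^2$, so the Gaussian maximum entropy bound gives
\begin{equation}
I(\Sigma_k;Y_1,\dots,Y_K)\le\tfrac12Nnd\log(1+da^2).\label{eq:info}
\end{equation}

For one block, $e^{-\B}=E_x\exp\{-\|(A-A')x\|^2/8\}$, which has the law of $\det(I_d+tG^TG)^{-1/2}$ with $t=a^2/2$ and $G$ a standard Gaussian matrix. Write $G^TG=R^TR$ with $R$ triangular. The Cauchy--Binet formula gives $\det(I_d+tR^TR)\ge\prod_i(1+tR_{ii}^2)$, and the $R_{ii}^2$ are independent chi-square variables with $1,\dots,d$ degrees of freedom. Thus
\begin{equation}
U_j\ge-\frac N2\sum_{i=1}^d\log E(1+t\chi_i^2)^{-j}.\label{eq:U}
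\end{equation}
We use two facts:
$$
E(1+t\chi_i^2)^{-j}=E(1+t\chi_{2j}^2)^{-i/2},\qquad
E(1+t\chi_u^2)^{-r}\le\{1+t(u-2\lceil r\rceil)\}^{-r}\quad(u>2\lceil r\rceil).
$$
Both sides of the first equal $E\exp(-t\chi_i^2\chi_{2j}^2/2)$ for independent variables. The second follows from the reverse Minkowski inequality, monotonicity of power means, and $E(\chi_u^2)^{-r}=\prod_{l=1}^r(u-2l)^{-1}$ for integers $r<u/2$. Take $j=32n$.

For (a), let $d=\lceil q/p\rceil\le n$ and $a^2=\min\{\bar h/q,1/(16n)\}$. Here $2d^2\le8q^2/p^2\le q$. The two facts bound the $i$th expectation in (\ref{eq:U}) by $(1+tj)^{-i/2}$. Hence
$$
U_j\ge\frac{Nd^2}8\log(1+16na^2)\ge Nnd^2a^2.
$$
Lemma 3 and (\ref{eq:info}) give $\mathcal R\ge Nd^2a^2/128\ge qa^2/512$.

For (b), let $d=256n$ and $a^2=\bar h/q$. For the $d/2$ indices $i>d/2$ we have $i-2j\ge d/4$. The corresponding expectations are at most $(1+da^2/8)^{-j}\le(1+da^2)^{-j/8}$, and the others are at most one. Hence $U_j\ge Nnd\log(1+da^2)$, and
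$$
\mathcal R\ge\frac{Nd}{128}\log(1+da^2)\ge\frac q{2^{17}n}\log\Big(1+\frac{n\bar h}q\Big).
$$

\emph{The group-level term.} Let $d=\lfloor q/p\rfloor$ and $u=\lfloor p/(2d)\rfloor$. Then $u\ge\max(8,p^{1/4})$ and $q/8\le d^2u\le q$. Draw a bipartite graph whose biadjacency matrix is a $d\times d$ array of independent, uniform $u\times u$ permutation matrices. Let $\mathcal A$ be its adjacency matrix, padded with zeros. Give every subject the precision matrix $\Omega=I_p+a\mathcal A$, where $a^2=\log u/(16nK)$. Since $ad\le1/4$, its eigenvalues lie in $[1/2,3/2]$. Thus $h=0$ and $\kappa\le3p$.

We have $D(\Omega^{-1}\|I_p)\le\|\Omega-I_p\|_F^2=2a^2d^2u$, so the mutual information between $\Omega$ and all the data is at most $d^2u\log u/8$. Strong concavity of the log-determinant gives $\B(\Omega,\Omega')\ge\|\Omega-\Omega'\|_F^2/36$. Each row in which two corresponding permutation matrices differ contributes $4a^2$ to this squared norm. The number $F$ of fixed points of a uniform permutation satisfies $E\binom Fi\le1/i!$, and hence $Eu^F\le e^{u-1}$. With $j=72nK$ it follows that
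$$
U_j\ge-\frac{d^2}2\log Eu^{F-u}\ge\frac{d^2u}2(\log u-1)\ge\frac{d^2u\log u}4.
$$
Lemma 3 gives $\mathcal R\ge d^2u\log u/(1152\,nK)$, which is at least a constant times $q\log p/(nK)$. \hfill$\square$

\vspace{.15in}
{\it Proof of Theorem 4.} Put $\ell(\theta,t)=\langle\theta,t\rangle-\psi(\theta)$, $\psi^*(t)=\sup_\theta\ell(\theta,t)$, $M_k=(T_k+\lambda\bar T)/(1+\lambda)$ and $v=\log(1+1/\lambda)$. Let $J$ be a uniformly chosen subject. First-order optimality on the ball, and the definition of $h$, give
$$
\KL(f_{\hat\theta_k}\|f_{\theta_k})\le\ell(\hat\theta_k,M_k)-\ell(\theta_k,M_k),\qquad
E\ell(\theta_J,M_J)=E\ell(\theta_J,T_J)-\frac{\lambda h}{1+\lambda}.
$$
It remains to bound $E\ell(\Theta,M_J)-E\ell(\theta_J,T_J)$ for $\Theta=\hat\theta_J$. By uniform continuity we may replace $\Theta$ by a finite-valued approximation in the ball.

Let $W=\lfloor nKb\bar T\rfloor$, taken coordinatewise. Then $H(W)\le m\log(1+nKb)$ and $|\langle\Theta,\bar T-E(\bar T\mid W)\rangle|\le1/(nK)$. Apply Lemma 1 given $W$, with $X=nT_J$, and put $C=E(T_J\mid V,W)$ and $A=E(T_J\mid J,V,W)$. This gives
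$$
nE\ell(\Theta,M_J)\le nE\ell(\Theta,C)-I(\Theta;V\mid W)+\frac{mv}2+\frac1K.
$$
By convexity, $E\ell(\Theta,C)\le E\psi^*(C)\le E\psi^*(A)$. The variational inequality used in Lemma 3 shows that $n\{\psi^*(A)-\ell(\theta_J,A)\}$ is at most the KL divergence of the law of subject $J$'s data, given $(J,V,W)$, from $f_{\theta_J}^{\otimes n}$. As in Steps 4 and 5 above, now with $Q=P$, the expectation of this divergence is at most $I(\Theta;V\mid W)+H(W)/K$. Since $E\ell(\theta_J,A)=E\ell(\theta_J,T_J)$, the result follows. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Y., Wu, X. and \"Ozg\"ur, A. (2020). Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

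Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}.

Chatterjee, S. and Barron, A. R. (2014). Information theoretic validity of penalized likelihood. \emph{IEEE International Symposium on Information Theory}.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Stat. Soc. B} 76, 373--397.

Dempster, A. P. (1972). Covariance selection. \emph{Biometrics} 28, 157--175.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Ann. Statist.} 51, 2015--2039.

Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. \emph{Advances in Neural Information Processing Systems} 23.

Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. \emph{Biometrika} 98, 1--15.

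Hodges, J. S. and Sargent, D. J. (2001). Counting degrees of freedom in hierarchical and other richly-parameterised models. \emph{Biometrika} 88, 367--379.

Le Priol, R., Kunstner, F., Scieur, D. and Lacoste-Julien, S. (2022). Convergence rates for the MAP of an exponential family and stochastic mirror descent: an open problem. arXiv:2111.06826.

Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118, 2171--2183.

Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40, 1939--1952.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 494--515.

Sra, S. (2016). Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.} 144, 2787--2797.

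Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 19--35.

Yue, K., Lila, E. and Shojaie, A. (2024). Inference for heterogeneous graphical models using doubly high-dimensional linear-mixed models. arXiv:2403.10034.

Zhang, L., DiLernia, A., Quevedo, K., Camchong, J., Lim, K. and Pan, W. (2019). A random covariance model for bi-level graphical modeling with application to resting-state fMRI data. arXiv:1910.00103.

Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 1307--1321.

Zhuang, R. and Lederer, J. (2018). Maximum regularized likelihood estimators: a general prediction theory and applications. arXiv:1710.02950.

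Zou, J., Chen, J., \"Ozg\"ur, A. and Wang, J. (2026). A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.

\endgroup

\end{document}
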